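\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\braket}[2]{\langle #1 | #2 \rangle}
\newcommand{\density}[1]{| #1 \rangle\!\langle #1 |}
\newcommand{\set}[1]{\left\{ #1 \right\}}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\cC}{{\mathcal C}}
\DeclareMathOperator{\trace}{Tr}
\DeclareMathOperator{\expct}{{\mathbb E}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\mi}{I}
\DeclareMathOperator{\bentropy}{h}

\title{\textbf{Optimal lower bounds for Quantum Learning,\\ one label at a time}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
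\maketitle

\begin{abstract}
Quantum samples reduce the sample complexity of PAC and agnostic learning by at most a constant factor. Arunachalam and de Wolf proved this using the pretty good measurement and Fourier analysis. Bab Hadiashar, Nayak, and Sinha gave a simpler proof, in which they diagonalise the average state of the samples and estimate its entropy. We prove the same bounds, for both models, in about a page. Following Assouad's method from classical statistics, we consider one unknown label at a time. The only quantum fact needed is the bound on how well two pure states can be distinguished.

We also give a short proof, in a slightly stronger form, of the sharp lower bound of Bab Hadiashar, Nayak, and Sinha for the Quantum Coupon Collector problem. A change of basis and a dimension count replace the Johnson scheme, the random walk comparisons, and the Holevo--Curlander bound.
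\end{abstract}

\section{Introduction}
\label{sec-introduction}

Imagine a learner who sees labelled examples drawn from an unknown distribution, and must then label fresh points correctly most of the time. The PAC model of Valiant~\cite{Val84} describes this task when the labels come from a function in a known \emph{concept class}. The agnostic model~\cite{Hau92,KSS94} drops that promise, and asks the learner to compete with the best function in the class. In the quantum versions of the models~\cite{BJ98,AW18}, each random example is replaced by a superposition of examples. Does the learner then need fewer of them?

For a class of VC dimension~$d$, accuracy~$\epsilon$, and failure probability~$\delta$, the classical sample complexities are
\begin{equation}
\label{eq-complexity}
\Theta\left(\frac{d+\log(1/\delta)}{\epsilon}\right)
\qquad\text{and}\qquad
\Theta\left(\frac{d+\log(1/\delta)}{\epsilon^2}\right)
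\end{equation}
in the PAC model~\cite{EHKV89,Han16} and the agnostic model~\cite{VC74,Tal94}, respectively. A quantum learner can measure its samples, so the question is whether the lower bounds survive. After partial results for the PAC model~\cite{AS05,Zha10}, Arunachalam and de Wolf~\cite{AW18} showed that they do. Their proof uses an error-correcting code to turn learning into state identification, and then analyses the pretty good measurement by Fourier methods.

The simplest proof we know of is due to Bab Hadiashar, Nayak, and Sinha~\cite[Theorems~3.2 and~3.7]{BNS23}. They show that the samples of a successful learner carry~$\Omega(d)$ bits of information about the target. To bound this information from above, they compute the spectrum of the average state of the samples in terms of counts of strings with prescribed parities, and then estimate the entropy with a Chernoff bound. The computation is carried out once for each model.

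Both proofs study all the unknown labels together. In this paper we show that it is enough to study one. We use the standard hard instances, up to a constant in their definition. Flipping one of the~$d$ labels changes a quantum sample so little that the two versions have inner product at least~$1-\eta$, where~$\eta=3\epsilon/d$ in the PAC model and~$\eta=9\epsilon^2/d$ in the agnostic model. With far fewer than~$1/\eta$ samples, a learner therefore gets that label wrong with probability close to~$1/2$, even if it is told all the others. By linearity of expectation it gets about half the labels wrong, which a successful learner cannot afford. This is the entire argument. It proves the two theorems of Ref.~\cite{BNS23} for the same range of~$\epsilon$ and~$\delta$, with explicit constants, and without their assumption that~$d$ is large (Theorems~\ref{thm-pac} and~\ref{thm-agnostic}). Its case~$d=1$ is the known proof of the~$\log(1/\delta)$ terms~\cite{AS05,AW18}.

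The reduction to one coordinate is due to Assouad~\cite{Ass83} (see also Ref.~\cite{Yu97}), and it is a standard route to classical VC lower bounds (see, e.g., Ref.~\cite{MN06}). It has been used in quantum learning as well: Krivcenko, Nguyen, and de Wolf~\cite[Section~5]{KNW26} combine it with a hybrid argument to bound the number of calls to a state-preparation unitary needed to learn Gaussian halfspaces. Our contribution is the observation, which we have not seen elsewhere, that the method gives the general quantum bounds in Eq.~\eqref{eq-complexity} directly. The reason is that the classical argument depends only on the Hellinger affinity of pairs of distributions, and this affinity equals the inner product of the corresponding quantum samples.

The other principal result of Ref.~\cite{BNS23} concerns the \emph{Quantum Coupon Collector} problem, in which a size-$k$ subset of~$[n]$ is to be identified from copies of the uniform superposition over it. Let~$m\eqdef n-k$. Arunachalam, Belovs, Childs, Kothari, Rosmanis, and de Wolf~\cite{ABCKRW20} showed that the sample complexity is~$\Theta(k\log\min\set{k,m+1})$. Bab Hadiashar \emph{et al.}\ sharpened the lower bound to~$(1-\mathrm{o}_k(1))\,k\ln\min\set{k,m+1}$, and Nayak and Sinha~\cite{NS24} matched it with an algorithm. The proof of the sharp lower bound derives a recurrence for eigenvalues in the Johnson scheme, compares the resulting random walk with simpler ones, and applies the Holevo--Curlander bound.

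We avoid these steps too. For~$m\le k$, a fixed unitary turns each sample into a superposition of a blank symbol and the~$m$ missing elements. This is a coherent form of the zero-error complement sampler of Benedetti, Buhrman, and Weggemans~\cite{BBW25}. Since the transformation is reversible, we can use it for a lower bound. For small~$m/n$, a dimension count shows that no measurement is much better than reading off the symbols, which leaves a classical coupon collector problem. We recover Theorem~4.17 and Corollary~4.18 of Ref.~\cite{BNS23}, and remove the~$k\ln\ln k$ loss that their proof incurs for large~$m$ (Theorem~\ref{thm-qcc} and Corollary~\ref{cor-qcc}). We do not revisit their results on approximate coupon collection or on the limitations of mutual information.

\paragraph{Organization of the paper.}
Section~\ref{sec-preliminaries} defines the models and recalls the two-state bound. Section~\ref{sec-functions} contains the proof for PAC and agnostic learning. Section~\ref{sec-qcc}, which is independent of it, treats the Quantum Coupon Collector problem.

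\section{Preliminaries}
\label{sec-preliminaries}

\paragraph{Some notation.}
We write~$[d]$ for~$\set{1,\dotsc,d}$, and~$|a\oplus b|$ for the Hamming distance between~$a,b\in\set{0,1}^d$. Strings at distance~$1$ are \emph{neighbours}.

\paragraph{Quantum information.}
A measurement is a family~$(M_j)$ of positive semi-definite operators that sum to the identity. On the state~$\ket{\phi}$ it has outcome~$j$ with probability~$\bra{\phi}M_j\ket{\phi}$.

Suppose a measurement guesses a uniformly random bit~$j$ from a state~$\ket{\phi_j}$, and errs with probability~$p$. The Holevo--Helstrom bound~\cite[Theorem~3.4]{Wat18} states that
\begin{equation}
\label{eq-helstrom}
1-2p \quad\le\quad \sqrt{1-|\braket{\phi_0}{\phi_1}|^2} \enspace.
\end{equation}
Indeed, $1-2p=\trace(M_1\Delta)$ for~$\Delta\eqdef\density{\phi_1}-\density{\phi_0}$. This operator has rank at most~$2$, trace~$0$, and~$\trace(\Delta^2)=2-2|\braket{\phi_0}{\phi_1}|^2$, so the trace of its positive part is the right hand side of Eq.~\eqref{eq-helstrom}.

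\paragraph{Quantum learning theory.}
A concept class~$\cC$ is a set of Boolean functions on a finite domain. It \emph{shatters} a set of points if every labelling of those points is realised by some concept in~$\cC$. Its \emph{VC dimension} is the largest size of a shattered set. In each model below, the learner receives copies of a state~$\ket{\psi}$, the \emph{quantum sample}. Its \emph{sample complexity}~$t$ is the number of copies it uses in the worst case. All~$t$ copies may be handed over at the start, so a learner is simply a measurement of~$\ket{\psi}^{\otimes t}$.

\paragraph{PAC model.}
The sample for a concept~$c\in\cC$ and a distribution~$D$ on the domain is~$\sum_x\sqrt{D(x)}\,\ket{x,c(x)}$. For all~$c$ and~$D$, an \emph{$(\epsilon,\delta)$-PAC quantum learner} must output, with probability at least~$1-\delta$, a Boolean function~$h$ such that~$\Pr_{x\sim D}[h(x)\ne c(x)]\le\epsilon$. The function~$h$ need not lie in~$\cC$.

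\paragraph{Agnostic model.}
The sample for a distribution~$D$ on labelled points is~$\sum_{x,l}\sqrt{D(x,l)}\,\ket{x,l}$. Let~$\err_D(h)\eqdef\Pr_{(x,l)\sim D}[h(x)\ne l]$. For all~$D$, an \emph{$(\epsilon,\delta)$-agnostic quantum learner} must output, with probability at least~$1-\delta$, a function~$h$ such that~$\err_D(h)\le\min_{c\in\cC}\err_D(c)+\epsilon$. Our lower bound holds whether or not~$h$ is required to lie in~$\cC$.

\paragraph{Quantum Coupon Collection.}
Let~$1<k<n$ and~$m\eqdef n-k$. The sample for a size-$k$ set~$S\subset[n]$ is~$\ket{\psi_S}\eqdef k^{-1/2}\sum_{i\in S}\ket{i}$. An algorithm has error at most~$\delta$ if, for every~$S$, it outputs~$S$ with probability at least~$1-\delta$.

\section{Learning Boolean functions}
\label{sec-functions}

Both lower bounds follow from one form of Assouad's lemma.

\begin{lemma}
\label{lem-assouad}
Let~$d\ge1$, $\eta\in(0,3/4]$, and~$\delta\in(0,1/8)$. Let~$\ket{\psi_a}$, $a\in\set{0,1}^d$, be states such that~$|\braket{\psi_a}{\psi_b}|\ge1-\eta$ for all neighbours~$a,b$. Suppose there is a measurement whose outcome~$F\in\set{0,1}^d$ on~$\ket{\psi_a}^{\otimes t}$ satisfies~$|F\oplus a|\le d/3$ with probability at least~$1-\delta$, for every~$a$. Then~$t\ge\frac{1}{72\eta}$. If~$d=1$, then also~$t\ge\frac{1}{4\eta}\ln\frac{1}{4\delta}$.
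\end{lemma}

\begin{proof}
Choose~$a$ uniformly at random, and let~$p\eqdef\expct|F\oplus a|/d$ be the expected fraction of wrong bits. Fix~$i\in[d]$ and condition on all the bits of~$a$ except~$a_i$. Then~$F_i$ is a guess for a uniformly random bit, made from one of two states whose inner product has modulus at least~$(1-\eta)^t$. Apply Eq.~\eqref{eq-helstrom}, and average over the other bits and over~$i$. This gives
\begin{equation}
\label{eq-main}
1-2p \quad\le\quad \sqrt{1-(1-\eta)^{2t}} \quad\le\quad \sqrt{2\eta t} \enspace.
\end{equation}
By hypothesis, $p\le(1-\delta)/3+\delta\le5/12$. So~$\sqrt{2\eta t}\ge1/6$, which is the first claim.

If~$d=1$, the hypothesis gives~$p\le\delta$. The first inequality in Eq.~\eqref{eq-main} then yields~$4\delta\ge(1-\eta)^{2t}\ge\mathrm{e}^{-4\eta t}$, as~$1-\eta\ge\mathrm{e}^{-2\eta}$ on~$[0,3/4]$.
\end{proof}

\subsection{Sample complexity of PAC learning}

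\begin{theorem}
\label{thm-pac}
Let~$d\ge1$, $\epsilon\in(0,1/4)$, and~$\delta\in(0,1/8)$. An~$(\epsilon,\delta)$-PAC quantum learner for a class~$\cC$ of VC dimension at least~$d+1$ needs at least
\[
\max\set{\frac{d}{216\,\epsilon}\,,\;\frac{1}{12\,\epsilon}\ln\frac{1}{4\delta}}
\quad\in\quad \Omega\left(\frac{d+\log(1/\delta)}{\epsilon}\right)
\]
samples.
\end{theorem}

\begin{proof}
Let~$\cC$ shatter~$s_0,\dotsc,s_d$. Give~$s_0$ probability~$1-3\epsilon$, and each of the other points probability~$3\epsilon/d$. For each~$a\in\set{0,1}^d$, some concept labels these points~$0,a_1,\dotsc,a_d$, and its sample is
\[
\ket{\psi_a} \quad\eqdef\quad \sqrt{1-3\epsilon}\;\ket{s_0,0}+\sqrt{\frac{3\epsilon}{d}}\;\sum_{i=1}^d\ket{s_i,a_i} \enspace.
\]
For neighbours~$a,b$ we have~$\braket{\psi_a}{\psi_b}=1-3\epsilon/d$. Given the learner's output~$h$, let~$F\eqdef(h(s_1),\dotsc,h(s_d))$. The error of~$h$ is at least~$(3\epsilon/d)\,|F\oplus a|$, so~$|F\oplus a|\le d/3$ whenever the learner succeeds. Lemma~\ref{lem-assouad} with~$\eta=3\epsilon/d$ gives the first bound. The same construction with~$d=1$ gives the second.
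\end{proof}

\subsection{Sample complexity of agnostic learning}

\begin{theorem}
\label{thm-agnostic}
Let~$d\ge1$, $\epsilon\in(0,1/4)$, and~$\delta\in(0,1/8)$. An~$(\epsilon,\delta)$-agnostic quantum learner for a class~$\cC$ of VC dimension at least~$d$ needs at least
\[
\max\set{\frac{d}{648\,\epsilon^2}\,,\;\frac{1}{36\,\epsilon^2}\ln\frac{1}{4\delta}}
\quad\in\quad \Omega\left(\frac{d+\log(1/\delta)}{\epsilon^2}\right)
\]
samples.
\end{theorem}

\begin{proof}
Let~$\cC$ shatter~$s_1,\dotsc,s_d$. For~$a\in\set{0,1}^d$, let~$D_a(s_i,l)\eqdef\big(1+(-1)^{a_i+l}\,3\epsilon\big)/(2d)$, and let~$\ket{\psi_a}$ be the sample for~$D_a$. For neighbours~$a,b$,
\[
\braket{\psi_a}{\psi_b} \quad=\quad \frac{d-1+\sqrt{1-9\epsilon^2}}{d} \quad\ge\quad 1-\frac{9\epsilon^2}{d} \enspace.
\]
With~$F\eqdef(h(s_1),\dotsc,h(s_d))$ we have~$\err_{D_a}(h)=(1-3\epsilon)/2+(3\epsilon/d)\,|F\oplus a|$. Some concept in~$\cC$ has the labels~$a$, so again~$|F\oplus a|\le d/3$ whenever the learner succeeds. Lemma~\ref{lem-assouad} with~$\eta=9\epsilon^2/d$ gives the first bound, and the case~$d=1$ gives the second.
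\end{proof}

\paragraph{Remark.}
We did not need the entropy estimate at the centre of Ref.~\cite{BNS23}, but it too can be obtained one label at a time. Take states as in Lemma~\ref{lem-assouad}, let~$A$ be uniform on~$\set{0,1}^d$, and let the register~$B$ hold~$\ket{\psi_A}^{\otimes t}$. An equal mixture of two pure states with inner product of modulus~$z$ has entropy~$\bentropy((1-z)/2)$, where~$\bentropy$ is the binary entropy. So for~$\eta t\le1$, the chain rule, the independence of the bits of~$A$, and the Data Processing Inequality give
\[
\mi(A:B) \;=\; \sum_{i=1}^d\mi(A_i:BA_{<i})
\;\le\; \sum_{i=1}^d\mi(A_i:BA_{\ne i})
\;=\; \sum_{i=1}^d\mi(A_i:B\,|\,A_{\ne i})
\;\le\; d\bentropy(\eta t/2) \enspace.
\]
For the PAC instance of Ref.~\cite{BNS23}, in which~$\eta=4\epsilon/d$ and~$t=\nu d/\epsilon$ with~$\nu\le1/12$, this is~$d\bentropy(2\nu)$. The bound obtained there is~$\log(d+1)+d\bentropy(6\nu)+d\exp(-2\nu d)$.

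\section{Quantum Coupon Collection}
\label{sec-qcc}

In this section we compare the Quantum Coupon Collector problem with the classical problem of collecting the~$m$ elements \emph{outside} the unknown set.

\subsection{Technical preparations}

Assume that~$m\le k$. For a size-$m$ set~$T\subset[n]$, define the state
\[
\ket{\chi_T} \quad\eqdef\quad \sqrt{1-\frac{m}{k}}\;\ket{0}+\frac{1}{\sqrt{k}}\sum_{i\in T}\ket{i} \enspace,
\]
where~$0$ is a new, blank symbol. We regard the samples~$\ket{\psi_S}$ as vectors in the same space~${\mathbb C}^{n+1}$.

\begin{lemma}[cf.\ Ref.~\cite{BBW25}]
\label{lem-complement}
There is a unitary operator that maps~$\ket{\psi_S}$ to~$\ket{\chi_{[n]\setminus S}}$ for every size-$k$ set~$S\subset[n]$.
\end{lemma}

\begin{proof}
If~$T,T'$ are the complements of~$S,S'$, then~$|S\cap S'|=k-m+|T\cap T'|$. Dividing by~$k$ gives~$\braket{\psi_S}{\psi_{S'}}=\braket{\chi_T}{\chi_{T'}}$. Two families of vectors with the same inner products are related by a unitary operator.
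\end{proof}

The problem is thus equivalent to identifying~$T$ from~$\ket{\chi_T}^{\otimes t}$. The obvious strategy is to measure every copy in the standard basis. Let~$q$ be the probability that some element of~$T$ is never observed; it does not depend on~$T$.

\begin{lemma}
\label{lem-classical}
Let~$\mu\eqdef m(1-1/k)^t$. Then~$\mu/(1+\mu)\le q\le\mu$.
\end{lemma}

\begin{proof}
Let~$X$ count the unobserved elements of~$T$, so that~$q=\Pr[X\ge1]$. We have~$\expct X=\mu$ and~$\expct X^2=\mu+m(m-1)(1-2/k)^t\le\mu+\mu^2$. By the Cauchy--Schwarz and Markov inequalities, $(\expct X)^2/\expct X^2\le q\le\expct X$.
\end{proof}

\subsection{Sample complexity of Quantum Coupon Collection}

When~$m/n$ is small, the obvious strategy is hard to beat. The part of the state on which it fails lies in a fixed subspace whose dimension is much smaller than the number of candidates for~$T$. We combine this with the familiar trace argument that bounds decoding probability by dimension (see, e.g., Ref.~\cite{NS06}). An inequality of similar shape, with a spectral quantity in place of~$q$, appears in the proof of Theorem~4.17 in Ref.~\cite{BNS23}.

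\begin{lemma}
\label{lem-dimension}
Let~$m\le k$ and~$w\eqdef m/(k-m+1)$. If some measurement identifies every~$T$ from~$\ket{\chi_T}^{\otimes t}$ with probability at least~$1-\delta$, then~$q\le4(\delta+w)$.
\end{lemma}

\begin{proof}
Let~$\alpha_0\eqdef\sqrt{1-m/k}$, and~$\alpha_i\eqdef1/\sqrt{k}$ for~$i\in[n]$. For~$R\subseteq[n]$, define the unnormalised vector~$\ket{v_R}\eqdef\sum_u\alpha_{u_1}\dotsm\alpha_{u_t}\ket{u}$, where~$u$ ranges over the strings in~$\set{0,\dotsc,n}^t$ whose set of non-blank symbols is exactly~$R$. Expanding the tensor power gives
\[
\ket{\chi_T}^{\otimes t} \quad=\quad \ket{v_T}+\ket{\xi_T} \enspace,
\qquad\text{where}\quad \ket{\xi_T} \;\eqdef\; \sum_{R\subsetneq T}\ket{v_R} \enspace.
\]
By the definition of~$q$, the two parts have squared norms~$1-q$ and~$q$.

Let~$P$ be the orthogonal projection onto the span of all~$\ket{v_R}$ with~$|R|<m$. Since~$\binom{n}{j-1}\le\frac{m}{k+1}\binom{n}{j}$ for~$1\le j\le m$, summing a geometric series gives~$\trace P\le\sum_{j<m}\binom{n}{j}\le w\binom{n}{m}$. Moreover, $\density{\xi_T}\preceq qP$ for every~$T$. So for the given measurement~$(M_T)$ and a uniformly random~$T$,
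\[
\expct\bra{\xi_T}M_T\ket{\xi_T}
\quad\le\quad \frac{q}{\binom{n}{m}}\sum_T\trace(M_TP)
\quad=\quad \frac{q\trace P}{\binom{n}{m}}
\quad\le\quad qw \enspace.
\]
The triangle inequality for the seminorm~$(x_T)_T\mapsto\big(\expct\bra{x_T}M_T\ket{x_T}\big)^{1/2}$ now yields
\[
1-\delta \quad\le\quad \sqrt{1-\delta} \quad\le\quad \sqrt{1-q}+\sqrt{qw}
\quad\le\quad \left(1-\frac{q}{2}\right)+\left(\frac{q}{4}+w\right) \enspace,
\]
and the claim follows.
\end{proof}

\begin{theorem}
\label{thm-qcc}
Let~$\delta\in(0,1/40]$ and~$1\le m\le\delta n$. Solving the Quantum Coupon Collector problem with error at most~$\delta$ requires at least~$(k-1)\ln\frac{m}{12\delta}$ samples.
\end{theorem}

\begin{proof}
Suppose~$t$ samples suffice. We have~$m\le k$ and~$w\le\delta/(1-2\delta)\le20\delta/19$, so Lemmas~\ref{lem-complement} and~\ref{lem-dimension} give~$q\le9\delta\le9/40$. By Lemma~\ref{lem-classical},
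\[
m\,\mathrm{e}^{-t/(k-1)} \quad\le\quad m\left(1-\frac{1}{k}\right)^t \quad\le\quad \frac{q}{1-q} \quad\le\quad 12\delta \enspace. \qedhere
\]
\end{proof}

Theorem~4.17 of Ref.~\cite{BNS23} is the lower bound~$k\ln m+c_0n$, with~$c_0\eqdef\frac12\ln\frac{1-\delta}{32\delta}>0$, under the additional assumption~$m\ln m\le c_0n/20$. It follows from Theorem~\ref{thm-qcc}: as~$k-1\ge19n/20$ and~$\ln\frac{1}{12\delta}\ge2c_0$, we have
\[
(k-1)\ln\frac{m}{12\delta} \quad\ge\quad k\ln m-\frac{c_0n}{20}+\frac{19\,c_0n}{10} \quad\ge\quad k\ln m+c_0n \enspace.
\]
To handle larger~$m$ we shrink the universe, as in Refs.~\cite{ABCKRW20,BNS23}.

\begin{corollary}
\label{cor-qcc}
Let~$39\le k<n$. Solving the Quantum Coupon Collector problem with error at most~$1/40$ requires at least~$(k-1)\ln\min\set{k/24,\;m+1}$ samples. This quantity is at least
\[
(1-\mathrm{o}_k(1))\;k\ln\min\set{k,m+1} \enspace,
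\]
and also at least~$k\ln\min\set{k,m+1}-\mathrm{O}(k)$.
\end{corollary}

\begin{proof}
Let~$m_0\eqdef\min\set{m,\lfloor k/39\rfloor}$. An algorithm for size-$k$ subsets of~$[n]$ also identifies size-$k$ subsets of~$[k+m_0]$, and~$1\le m_0\le(k+m_0)/40$. By Theorem~\ref{thm-qcc} with~$\delta=1/40$, it uses at least~$(k-1)\ln(10m_0/3)$ samples. If~$m_0=m$, then~$10m_0/3\ge m+1$. Otherwise~$m_0\ge k/78$, and~$10m_0/3\ge k/24$. The last two claims follow from~$\ln\min\set{k/24,m+1}\ge\big(1-\frac{\ln24}{\ln k}\big)\ln\min\set{k,m+1}$.
\end{proof}

This contains Corollary~4.18 of Ref.~\cite{BNS23}, whose hypotheses imply~$\delta\le1/40$ and~$k\ge40$. For constant error at most~$1/40$, the bound is tight up to an additive~$\mathrm{O}(k)$. Indeed, $\lceil k\ln(\min\set{k,m}/\delta)\rceil$ samples suffice: use Lemmas~\ref{lem-complement} and~\ref{lem-classical} if~$m\le k$, and measure the original samples if~$m>k$. (Compare the algorithm of Nayak and Sinha~\cite[Theorem~1.2]{NS24}.)

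\end{document}
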